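\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Ci}{C^{\circ}}

\begin{document}

\title{\huge Tight Lower Bounds for $\alpha$-Divergences Given Moments of Bounded Functions Are Smooth Only on Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest $\alpha$-divergence between two distributions with given means and variances has a closed form for $\alpha\in[-1,2]$. We ask which other moment constraints behave in this way. Suppose that the expectations of finitely many bounded functions are prescribed. We prove that the tight lower bound is a real-analytic function of the interior moment vectors if and only if the moment cone is simplicial, or the cone is symmetric and $\alpha\in[-1,2]$. Symmetry already follows if, for a single $\alpha$, the bound has a second-order Taylor expansion at every point of the diagonal. The core of the proof is a characterization of Jordan algebras: the covariance matrices of the distributions on a convex body with a given interior mean always have a least upper bound if and only if the body is, up to affine isomorphism, the state space of a formally real Jordan algebra. For unbounded functions with a pointed moment cone, the same classification holds for divergences with a dominating weight. We also show that, among pointed cones, the symmetric ones are exactly those for which one minimizer, with mass at infinity allowed, always serves all weights and all $\alpha\in[-1,2]$.
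\end{abstract}

\section{Introduction}
Lower bounds on a divergence in terms of a few moments are used in estimation theory, hypothesis testing and statistical physics. The classical example is the Hammersley--Chapman--Robbins (HCR) bound for the $\chi^2$-divergence~\cite{hammersley,chapman}, which is a quadratic form in the difference of the means. When two means and two variances are given, the exact minimum is known for the Kullback--Leibler divergence~\cite{nishiyamasason} and the Hellinger distance~\cite{nishiyamahellinger}. Nishiyama~\cite{nishiyama} proved that one pair of two-point distributions always minimizes the $\alpha$-divergence, for distinct means, precisely when $\alpha\in[-1,2]$.

A second solvable case comes from quantum information. Matsumoto~\cite{matsumoto} found the least divergence between two classical distributions from which two given density matrices can be prepared. His formula covers the same range of $\alpha$, and a regularized version for $\alpha>2$ was obtained recently in~\cite{rubboli}. For general moment constraints, Bach~\cite{bach} uses the same matrix expression as a relaxation.

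These works start from given constraints and compute or bound the minimum. In this paper we let the constraints vary, and ask for which of them a smooth exact formula can exist at all. For moments of bounded functions we obtain a complete answer. If the tight bound for one $\alpha$ has a second-order Taylor expansion on the diagonal, then the moment cone is symmetric (Theorem~\ref{th:rigid}). Symmetric cones are classified, so this leaves a short list of possibilities. We then determine all pairs of constraints and orders $\alpha$ for which the bound is real-analytic (Theorem~\ref{th:analytic}). For unbounded functions, these two theorems concern divergences with a weight that dominates the functions. Finally, a pointed moment cone has minimizers independent of the weight and of $\alpha\in[-1,2]$ exactly when it is symmetric (Theorem~\ref{th:common}). Means and variances on the line give the smallest symmetric cone that is not simplicial.

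The formula on a symmetric cone is Matsumoto's formula, carried over to Jordan algebras. Our contribution is the converse. Its geometric form (Corollary~\ref{cor:body}) reverses the theorem, conjectured by T\'oth and Petz~\cite{tothpetz} and proved by Yu~\cite{yu}, that the convex roof of the quantum variance is a quadratic form in the observable. For a centrally symmetric body it reduces to the characterization of ellipsoids by the parallelogram law~\cite{jvn}. Earlier characterizations of symmetric cones assume homogeneity and self-duality~\cite{fk}, properties of faces~\cite{alfsen}, spectral decompositions and symmetries~\cite{barnum}, or an order-reversing map~\cite{walsh}. Theorem~\ref{th:rigid} assumes none of these, and obtains the algebra by differentiating the largest variance.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} is a conclusion, and the Appendices contain the proofs of four auxiliary lemmas.

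\section{Preliminaries}\label{sec:prelim}

\begin{definition}
Let $\Omega$ be a measurable space, $V$ a finite-dimensional real vector space, and $\varphi:\Omega\to V$ a measurable map whose values span $V$. We assume that the constant function is among the moment functions, so that $e(\varphi)\equiv1$ for some $e\in V^*$. The \emph{moment cone} $C$ is the closed convex cone generated by $\varphi(\Omega)$. We write $\Ci$ for its interior, $u\le v$ for $v-u\in C$, and
\[
M:=\{x\in\Ci: e(x)=1\}.
\]
Throughout the paper, $C$ is assumed to be \emph{pointed}, that is, $C\cap(-C)=\{0\}$.
\end{definition}
Every point of $\Ci$ is a finite positive combination of values of $\varphi$. Hence every $x\in M$ is the moment vector of a probability measure.

\begin{definition}
A \emph{weight} is a functional $w\in V^*$ with $w(\varphi)\ge0$. It is \emph{dominating} if $\|\varphi\|\le R\,w(\varphi)$ for some constant $R$, or equivalently if $w>0$ on $C\setminus\{0\}$.
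\end{definition}
Dominating weights exist because $C$ is pointed. The weight $e$ is dominating exactly when $\varphi$ is bounded.

\begin{definition}
For $\alpha\in\Reals$ and $p,q>0$, let
\[
f_\alpha(p,q):=\frac{p^\alpha q^{1-\alpha}-\alpha p-(1-\alpha)q}{\alpha(\alpha-1)} .
\]
We take limits when $\alpha\in\{0,1\}$ or one argument vanishes, and set $f_\alpha(0,0):=0$ and $0\cdot\infty:=0$. For probability measures $P,Q$ with densities $p,q$ with respect to $\mu$, the \emph{weighted $\alpha$-divergence} is
\[
D^{(\alpha)}_w(P\|Q):=\int f_\alpha(p,q)\,w(\varphi)\,\dif\mu .
\]
For $x,y\in M$, its \emph{tight lower bound} is
\[
L^{(\alpha)}_w(x,y):=\inf\Bigl\{D^{(\alpha)}_w(P\|Q):\int\varphi\,\dif P=x,\ \int\varphi\,\dif Q=y\Bigr\}.
\]
\end{definition}
The choice $w=e$ gives the ordinary $\alpha$-divergence of~\cite{nishiyama}. The function $f_\alpha$ is nonnegative, positively homogeneous and subadditive, and
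\begin{align}\label{eq:duality}
L^{(\alpha)}_w(x,y)=L^{(1-\alpha)}_w(y,x).
\end{align}
The function $F_\alpha(t):=f_\alpha(t,1)$ satisfies $F_\alpha(1)=F_\alpha'(1)=0$ and $F_\alpha''(t)=t^{\alpha-2}$.

\begin{definition}
For $x,y\in C$, a \emph{representation} of $(x,y)$ is a finite family of triples $(p_j,q_j,c_j)$ with $p_j,q_j\ge0$, $c_j\in C$, and
\[
x=\sum_jp_jc_j,\qquad y=\sum_jq_jc_j .
\]
Its \emph{cost} is $\sum_jf_\alpha(p_j,q_j)w(c_j)$. It is \emph{optimal} for $(\alpha,w)$ if no representation of $(x,y)$ has a smaller cost.
\end{definition}
Representations correspond to the reverse tests of~\cite{matsumoto}. By Lemma~\ref{lem:rep} below, the infimum of their costs is $L^{(\alpha)}_w(x,y)$. Nonzero terms with $e(c_j)=0$ describe mass escaping to infinity. They do not occur if $\varphi$ is bounded.

\begin{definition}
The cone $C$ is \emph{simplicial} if it is linearly isomorphic to an orthant. It is \emph{symmetric} if it is self-dual for some inner product and its linear automorphisms act transitively on $\Ci$. A commutative real algebra $(V,\circ)$ is \emph{formally real} if $\sum_i v_i^2=0$ forces all $v_i=0$. It is a \emph{Jordan algebra} if $u^2\circ(u\circ v)=u\circ(u^2\circ v)$ for all $u,v$.
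\end{definition}

By the Koecher--Vinberg theorem, symmetric cones are exactly the cones of squares of formally real Jordan algebras. They are the direct sums of
\begin{itemize}
\item half-lines and Lorentz cones $\{(t,u):|u|\le t\}$,
\item cones of positive semidefinite matrices over the reals, complex numbers or quaternions, and
\item the cone of positive semidefinite $3\times3$ matrices over the octonions.
\end{itemize}
We use the following standard facts about such an algebra, with unit $\one$ and cone of squares $C$; see~\cite[Chs.~II--V]{fk}.
\begin{enumerate}
\item[(J1)] Every $u$ can be written as $\sum_{k=1}^r\mu_kb_k$, where $b_1,\dots,b_r$ are orthogonal primitive idempotents with sum $\one$. The number $r$ is the \emph{rank}. We have $u\in C$ if and only if all $\mu_k\ge0$. We put $F(u):=\sum_kF(\mu_k)b_k$. Inversion reverses the order on $\Ci$.
\item[(J2)] The map $U_av:=2a\circ(a\circ v)-a^2\circ v$ sends $C$ into $C$, and $U_{U_ab}=U_aU_bU_a$. If $a\in\Ci$, then $U_a^{-1}=U_{a^{-1}}$. For the trace inner product, $U_a$ is self-adjoint and $C$ is self-dual.
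\item[(J3)] The idempotents in (J1) give a decomposition $V=\bigoplus_{k\le l}V_{kl}$ with $V_{kk}=\Reals b_k$. For $a=\sum_ka_kb_k$, the map $U_a$ multiplies $V_{kl}$ by $a_ka_l$. If $C$ is not simplicial, then $V$ has a subalgebra isomorphic to the real symmetric $2\times2$ matrices.
\end{enumerate}

\begin{definition}\label{def:spectral}
Let $C$ be symmetric and $x,y\in\Ci$. Write $U_{y^{-1/2}}x=\sum_k\mu_kb_k$ as in (J1), and put $d_k:=U_{y^{1/2}}b_k$. The \emph{spectral representation} of $(x,y)$ is $(\mu_k,1,d_k)_{k=1}^r$. Its cost is
\begin{align}\label{eq:spectral}
S^{(\alpha)}_w(x,y):=w\Bigl(U_{y^{1/2}}F_\alpha\bigl(U_{y^{-1/2}}x\bigr)\Bigr).
\end{align}
\end{definition}

\section{Main results}\label{sec:main}

In Theorems~\ref{th:rigid} and~\ref{th:analytic}, one may take $w=e$ whenever $\varphi$ is bounded. They are then statements about the ordinary $\alpha$-divergences.

\begin{theorem}\label{th:rigid}
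Let $w$ be a dominating weight. The following conditions are equivalent.
\begin{enumerate}[(a)]
\item For some $\alpha\in\Reals$ and every $y\in M$, the function $x\mapsto L^{(\alpha)}_w(x,y)$ on $M$ has a second-order Taylor expansion at $x=y$.
\item For every $y\in M$, the tight $\chi^2$ bound $2L^{(2)}_w(x,y)$ is a quadratic form in $x-y$.
\item For every $y\in M$, the function
\begin{align}\label{eq:h}
h(y,\ell):=\sup\Bigl\{\int\frac{\ell(\varphi)^2}{w(\varphi)}\,\dif Q:\int\varphi\,\dif Q=y\Bigr\}
\end{align}
is a quadratic form in $\ell\in V^*$.
\item The cone $C$ is symmetric.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sub:rigid}.
\end{proof}

\begin{corollary}\label{cor:body}
Let $K\subset\Reals^n$ be compact and convex with nonempty interior. The following conditions are equivalent.
\begin{enumerate}[(a)]
\item For every interior point $m$, the covariance matrices of the probability measures on $K$ with mean $m$ have a least upper bound in the positive semidefinite order.
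\item $K$ is affinely isomorphic to the set of squares of trace one in a formally real Jordan algebra.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $N_m(\xi)$ be the supremum of the variance of $\langle\xi,\cdot\rangle$ over these measures. If $N_m$ is a quadratic form, it is the least upper bound. Conversely, let a quadratic form $\Gamma$ be the least upper bound. Since $\sqrt{N_m}$ is a seminorm, for every $\xi\ne0$ and $\eta>0$ there is $R$ with
\[
N_m(s\xi+\zeta)\le(1+\eta)s^2N_m(\xi)+R|\zeta|^2\qquad(s\in\Reals,\ \zeta\perp\xi).
\]
The right side is a quadratic form above all the covariances. Hence $\Gamma(\xi)\le(1+\eta)N_m(\xi)$, and so $N_m=\Gamma$.

Now take $\Omega=K$, $\varphi(u)=(1,u)$ and $w=e$. For $y=(1,m)$ and $\ell=(\ell_0,\xi)$, we have $h(y,\ell)=\ell(y)^2+N_m(\xi)$. By Theorem~\ref{th:rigid}, (a) holds if and only if the cone over $K$ is symmetric. In that case $e=\langle a,\cdot\rangle$ with $a\in\Ci$, and $U_{a^{1/2}}$ maps $\{c\in C:e(c)=1\}$ onto the squares of trace one.
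\end{proof}

\begin{corollary}\label{cor:spaces}
Let $\Omega$ be a compact metric space and let $\varphi$ be continuous. Suppose that every point mass is determined by its moments. If the conditions of Theorem~\ref{th:rigid} hold, then $\Omega$ is homeomorphic to a finite disjoint union of points, spheres, real, complex or quaternionic projective spaces, and octonionic projective planes.

In particular, let $k\ge2$, and prescribe the first $k$ power moments on a compact interval or the first $k$ trigonometric moments on the circle. Then there is no $\alpha$ for which $L^{(\alpha)}_e$ is twice differentiable on $M\times M$.
\end{corollary}
\begin{proof}
The hypothesis identifies $\Omega$ with the space of extreme rays of $C$. The first claim therefore follows from the list of symmetric cones. In the two examples, the functions $(u-u_0)^2$ and $1-\cos(u-u_0)$ show that point masses are determined by their moments. An interval is not on the list. A circle occurs only for the Lorentz cone of dimension $3$, whereas here $\dim V=2k+1$.
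\end{proof}

\begin{theorem}\label{th:analytic}
Let $w$ be a dominating weight and $\alpha\in\Reals$. Then $L^{(\alpha)}_w$ is real-analytic on $M\times M$ if and only if
\begin{enumerate}[(a)]
\item $C$ is simplicial, or
\item $C$ is symmetric and $\alpha\in[-1,2]$.
\end{enumerate}
In both cases, $L^{(\alpha)}_w=S^{(\alpha)}_w$.
\end{theorem}
\begin{proof}
See Section~\ref{sub:analytic}.
\end{proof}

\begin{theorem}\label{th:common}
For any pointed moment cone $C$, the following conditions are equivalent.
\begin{enumerate}[(a)]
\item Every pair $x,y\in M$ has one representation that is optimal for both $\alpha=2$ and $\alpha=-1$ and for all weights.
\item Every pair $x,y\in M$ has one representation that is optimal for all $\alpha\in[-1,2]$ and all weights.
\item The cone $C$ is symmetric.
\end{enumerate}
In this case the spectral representation has the property in (b). A representation with this property and at most two terms exists for all $x,y\in M$ if and only if the rank is at most $2$, that is, $C$ is a half-line or a Lorentz cone.
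\end{theorem}
\begin{proof}
See Section~\ref{sub:common}.
\end{proof}

For $\varphi(u)=(1,u,|u|^2)$ on $\Reals^n$, the cone is a Lorentz cone. With $n=1$ and $w=e$, the spectral representation gives the binary bound of~\cite{nishiyama}. If the mean vector and the full covariance matrix are prescribed, then $C$ is the positive semidefinite cone of rank $n+1$.

Two bounded examples illustrate Theorem~\ref{th:rigid}. For distributions on the unit sphere with means $m_P$ and $m_Q$, the tight $\chi^2$ bound is the quadratic form $|m_P-m_Q|^2/(1-|m_Q|^2)$. On the square $[-1,1]^2$, the largest variance at mean zero is $(|\xi_1|+|\xi_2|)^2$, which is not a quadratic form.

\begin{remark}\label{rem:weights}
The assumptions on weights cannot simply be deleted. Let $\Omega$ be a closed pointed cone with interior that is not symmetric, and let $\varphi(u)=(1,u)$. The representation with terms $(1,1,(1,0))$, $(1,0,(0,m_P))$ and $(0,1,(0,m_Q))$ shows that $L^{(\alpha)}_e\equiv0$. Thus Theorem~\ref{th:rigid} can fail for a weight that is not dominating.

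Next, prescribe the means of two random signs. Experiments with two hypotheses have least upper bounds in Blackwell's order~\cite{bertschinger}. The least upper bound of the two marginal experiments yields a feasible pair that minimizes every ordinary $\alpha$-divergence. The cone over a square is not symmetric, so the single weight $e$ does not suffice in Theorem~\ref{th:common}.
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:rigid}}\label{sub:rigid}

A \emph{decomposition} of $y\in C$ is a finite family of nonzero vectors $c_j\in C$ with sum $y$.

\begin{lemma}\label{lem:rep}
Let $x,y\in M$.
\begin{enumerate}[(a)]
\item For every $\alpha$ and every weight $w$, the bound $L^{(\alpha)}_w(x,y)$ is the infimum of the costs of representations. The infimum is unchanged if we require all $p_j,q_j>0$.
\item If $w$ is dominating, then
\begin{align}\label{eq:hmax}
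h(y,\ell)=\max\Bigl\{\sum_j\frac{\ell(c_j)^2}{w(c_j)}:(c_j)\text{ is a decomposition of }y\Bigr\}.
\end{align}
The maximum on the right exists for every $y\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:rep}.
\end{proof}
We use \eqref{eq:hmax} to define $h(y,\ell)$ for all $y\in C$.

\begin{lemma}\label{lem:local}
Let $w$ be dominating and $y\in M$. For $v\in V$, put
\[
I_y(v):=\inf\Bigl\{\sum_j\lambda_j^2w(c_j):(c_j)\text{ is a decomposition of }y,\ \lambda_j\in\Reals,\ \sum_j\lambda_jc_j=v\Bigr\}.
\]
Then $h(y,\ell)=\sup_v\{2\ell(v)-I_y(v)\}$. Moreover, for every $\alpha$ and every $v$ with $e(v)=0$,
\begin{align}\label{eq:local}
\lim_{\varepsilon\to0}\varepsilon^{-2}L^{(\alpha)}_w(y+\varepsilon v,y)=\tfrac12I_y(v).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:local}.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $C$ be symmetric and $x,y\in M$. The spectral representation is optimal for every weight and every $\alpha\in[-1,2]$. If $C$ is simplicial, it is optimal for every weight and every $\alpha\in\Reals$.
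\end{lemma}
\begin{proof}
See Appendix~\ref{ap:spectral}.
\end{proof}

\begin{proof}[Proof that (d) $\Rightarrow$ (b) $\Rightarrow$ (a) $\Rightarrow$ (c)]
If $C$ is symmetric, Lemma~\ref{lem:spectral} gives
\[
2L^{(2)}_w(x,y)=w\Bigl(U_{y^{1/2}}\bigl(U_{y^{-1/2}}(x-y)\bigr)^2\Bigr),
\]
which proves (b). Clearly (b) implies (a).

Assume (a). By \eqref{eq:local}, $I_y$ is a quadratic form on $\ker e$. Adding a constant $s$ to all $\lambda_j$ gives
\[
I_y(v+sy)=I_y(v)+2s\,w(v)+s^2w(y).
\]
Thus $I_y$ is a nonnegative quadratic form on $V$. Its conjugate $h(y,\cdot)$ is finite, so $I_y$ is positive definite and $h(y,\cdot)$ is the inverse quadratic form.
\end{proof}

\begin{proof}[Proof that (c) $\Rightarrow$ (d)]
By \eqref{eq:hmax}, $h(\cdot,\ell)$ is positively homogeneous and superadditive on $C$, and hence concave. By (c) and homogeneity,
\[
h(y,\ell)=\ell\bigl(G(y)\ell\bigr)\qquad(y\in\Ci)
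\]
for a symmetric linear map $G(y):V^*\to V$. This map is positive definite, because for $\ell\ne0$ there is $c\in C$ with $\ell(c)\neq0$ and $y-c\in\Ci$. By polarization, the entries of $G$ are differences of finite concave functions. So $G$ is locally Lipschitz and differentiable almost everywhere on $\Ci$.

Call a decomposition \emph{$\ell$-optimal} if it attains \eqref{eq:hmax}. Its \emph{scores} are the numbers $\lambda_j:=\ell(c_j)/w(c_j)$. Merging terms with equal scores does not change the sum, so there is always an $\ell$-optimal decomposition with distinct scores. The proof has five steps.

\medskip\noindent\emph{Step 1: optimal decompositions consist of eigenvectors.}
Let $(c_j)$ be an $\ell$-optimal decomposition of $y\in\Ci$. The quadratic form
\[
m\mapsto h(y,m)-\sum_j\frac{m(c_j)^2}{w(c_j)}
\]
on $V^*$ is nonnegative and vanishes at $\ell$. Its gradient at $\ell$ therefore vanishes, which means that $G(y)\ell=\sum_j\lambda_jc_j$.

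For any $t_j>0$, the family $(t_jc_j)$ is also $\ell$-optimal. To see this, scale so that all $t_j<1$. Then
\[
h(y,\ell)\ge h\Bigl(\sum_jt_jc_j,\ell\Bigr)+h\Bigl(\sum_j(1-t_j)c_j,\ell\Bigr)\ge\sum_j\frac{\ell(c_j)^2}{w(c_j)}=h(y,\ell),
\]
so equality holds throughout. The sum $\sum_jt_jc_j\ge(\min_jt_j)y$ lies in $\Ci$, and the scores are unchanged. Hence
\begin{align}\label{eq:linear}
G\Bigl(\sum_jt_jc_j\Bigr)\ell=\sum_j\lambda_jt_jc_j\qquad(t_j>0).
\end{align}
If $G$ is differentiable at $y$, define a linear map $T^y_\ell:V\to V$, depending linearly on $\ell$, by
\[
T^y_\ell u:=\frac{\dif}{\dif s}\Big|_{s=0}G(y+su)\ell .
\]
Differentiating \eqref{eq:linear} shows that every $\ell$-optimal decomposition of $y$ satisfies
\begin{align}\label{eq:eigen}
T^y_\ell c_j=\lambda_jc_j .
\end{align}
In particular, $T^y_\ell y=G(y)\ell$.

\medskip\noindent\emph{Step 2: $G$ is real-analytic.}
At a point $y$ of differentiability, put $E_y(\ell):=\exp(T^y_\ell)y$. This is a real-analytic map from $V^*$ to $V$, with $E_y(0)=y$ and derivative $G(y)$ at $0$. By \eqref{eq:eigen}, we have $E_y(\ell)=\sum_j\exp(\lambda_j)c_j\in\Ci$. Thus \eqref{eq:linear} gives
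\begin{align}\label{eq:exp}
G\bigl(E_y(\ell)\bigr)\ell=T^y_\ell E_y(\ell).
\end{align}

Fix $y_0\in\Ci$. At the points $y$ of differentiability near $y_0$, both $G(y)^{-1}$ and the derivative of $G$ are uniformly bounded. So the second derivatives of $E_y$ on the unit ball are uniformly bounded too. By the inverse function theorem, there is $\delta>0$, independent of $y$, such that $E_y$ has a real-analytic local inverse $m_y$ on $\{z:\|z-y\|<\delta\}$. Uniformly in $y$,
\[
m_y(z)=G(y)^{-1}(z-y)+O(\|z-y\|^2).
\]
Let $u_1,\dots,u_n$ be a basis of $V$. For small $\varepsilon>0$, choose points of differentiability $y_i$ within distance $\varepsilon^2$ of $y_0-\varepsilon u_i$. Then
\[
m_{y_i}(y_0)=\varepsilon G(y_0)^{-1}u_i+O(\varepsilon^2).
\]
Fix $\varepsilon$ so small that these $n$ functionals form a basis of $V^*$. For $z$ near $y_0$, the functionals $m_{y_i}(z)$ still form a basis, and \eqref{eq:exp} reads
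\[
G(z)\,m_{y_i}(z)=T^{y_i}_{m_{y_i}(z)}\,z\qquad(i=1,\dots,n).
\]
The basis and the right sides are real-analytic in $z$. Hence $G$ is real-analytic near $y_0$. In particular, \eqref{eq:eigen} holds at every $y\in\Ci$.

\medskip\noindent\emph{Step 3: positivity can be read off from an optimal decomposition.}
Let $(c_j)$ be an $\ell$-optimal decomposition of $y\in\Ci$, whose scores need not be distinct. We claim that, for real $t_j$,
\begin{align}\label{eq:positive}
\sum_jt_jc_j\in C\quad\Longrightarrow\quad\sum_{j:\lambda_j=\lambda}t_jc_j\in C\ \text{ for every }\lambda .
\end{align}
Put $z(t):=\sum_jt_jc_j$. The set of $t$ with $z(t)\in\Ci$ is open and convex, and it contains the open positive orthant. By Step 2, the identity \eqref{eq:linear} extends to this whole set. Differentiating it gives $T^{z(t)}_\ell c_j=\lambda_jc_j$.

Thus the sums on the right of \eqref{eq:positive} are the components of $z(t)$ in the eigenspaces of $T^{z(t)}_\ell$. These components are unique. By \eqref{eq:eigen} at the point $z(t)$, they can also be obtained by grouping an $\ell$-optimal decomposition of $z(t)$, so they lie in $C$. This proves \eqref{eq:positive} when $z(t)\in\Ci$. For $z(t)\in C$, replace each $t_j$ by $t_j+\varepsilon$ and let $\varepsilon\downarrow0$.

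\medskip\noindent\emph{Step 4: optimal decompositions are orthogonal.}
From now on, fix $y\in\Ci$. For $u,v\in V$, put $\hat u:=G(y)^{-1}u$ and $g(u,v):=\hat u(v)$. Then $g$ is an inner product, and $g(u,u)=h(y,\hat u)$. Let $(c_j)$ be an $\ell$-optimal decomposition of $y$ with distinct scores. We show that
\begin{align}\label{eq:orthogonal}
g(c_i,c_j)=\delta_{ij}\,w(c_j).
\end{align}

First, for each $j$,
\begin{align}\label{eq:disjoint}
0\le d\le c_j\ \text{ and }\ d\le y-c_j\quad\Longrightarrow\quad d=0 .
\end{align}
Suppose that $d\ne0$. After halving $d$, we may assume that $c_j-d\ne0$. By the Cauchy--Schwarz inequality,
\[
\frac{\ell(d)^2}{w(d)}+\frac{\ell(c_j-d)^2}{w(c_j-d)}\ge\frac{\ell(c_j)^2}{w(c_j)},
\]
with equality only if both pieces have score $\lambda_j$. Optimality forces equality. So splitting $c_j$ into $d$ and $c_j-d$ gives another $\ell$-optimal decomposition. Apply \eqref{eq:positive} to this decomposition and the vector $\sum_{i\ne j}c_i-d\in C$. We obtain $-d\in C$, which is impossible because $C$ is pointed.

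Next, let $(c_i')$ be a $\hat c_j$-optimal decomposition of $y$ with distinct scores $\mu_i$. By Step 1,
\[
c_j=\sum_i\mu_ic_i',\qquad y-c_j=\sum_i(1-\mu_i)c_i'.
\]
Both vectors lie in $C$, so \eqref{eq:positive} gives $0\le\mu_i\le1$. Taking $d=\min(\mu_i,1-\mu_i)c_i'$ in \eqref{eq:disjoint} gives $\mu_i\in\{0,1\}$. Therefore
\begin{align}\label{eq:diagonal}
g(c_j,c_j)=\sum_i\mu_i^2w(c_i')=\sum_i\mu_iw(c_i')=w(c_j).
\end{align}

Finally, for $u=\sum_js_jc_j$ with real $s_j$, formula \eqref{eq:hmax} gives
\[
g(u,u)=2\hat u(u)-h(y,\hat u)\le\sum_j\Bigl(2s_j\hat u(c_j)-\frac{\hat u(c_j)^2}{w(c_j)}\Bigr)\le\sum_js_j^2w(c_j).
\]
So the matrix with entries $\delta_{ij}w(c_j)-g(c_i,c_j)$ is positive semidefinite. By \eqref{eq:diagonal} its diagonal vanishes, and hence the matrix is zero. This is \eqref{eq:orthogonal}.

\medskip\noindent\emph{Step 5: the algebra.}
Define a commutative bilinear product on $V$ by
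\[
u\circ v:=\tfrac12\bigl(T^y_{\hat u}v+T^y_{\hat v}u\bigr).
\]
Given $v\in V$, take a $\hat v$-optimal decomposition $(c_j)$ of $y$ with distinct scores, so that $v=\sum_j\lambda_jc_j$. By \eqref{eq:orthogonal}, we have $\hat c_i(c_j)=\delta_{ij}w(c_j)$ and
\[
\sum_j\frac{\hat c_i(c_j)^2}{w(c_j)}=w(c_i)=h(y,\hat c_i).
\]
Thus the same decomposition is $\hat c_i$-optimal, with scores $\delta_{ij}$. By \eqref{eq:eigen},
\[
c_i\circ c_j=\delta_{ij}c_j .
\]

Every $v$ is therefore a linear combination of orthogonal idempotents with sum $y$. It follows that $y$ is a unit and that every element generates an associative subalgebra. Also $v^2=\sum_j\lambda_j^2c_j\in C$ and $w(v^2)=g(v,v)$, so the algebra is formally real. If $v\in C$, then all $\lambda_j\ge0$ by \eqref{eq:positive}, and $v$ is the square of $\sum_j\sqrt{\lambda_j}\,c_j$. Hence $C$ is the cone of squares.

Jordan, von Neumann and Wigner~\cite{jnw} proved that a finite-dimensional commutative formally real algebra in which every element generates an associative subalgebra is a Jordan algebra. Therefore $C$ is symmetric.
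\end{proof}

\subsection{Proof of Theorem~\ref{th:analytic}}\label{sub:analytic}

\begin{lemma}\label{lem:near}
Let $C$ be symmetric, $w$ dominating, $\alpha\in\Reals$ and $y\in M$. Then $L^{(\alpha)}_w(x,y)=S^{(\alpha)}_w(x,y)$ for all $x\in M$ sufficiently close to $y$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:near}.
\end{proof}

For $\alpha\notin[0,1]$, minimizing the cost of a representation is the same as minimizing
\begin{align}\label{eq:power}
\sum_jp_j^\alpha q_j^{1-\alpha}w(c_j).
\end{align}
Optimality is then preserved when all $p_j$, or all $q_j$, are multiplied by a positive constant. This lets us pass from $x,y\in M$ to $x,y\in\Ci$.

\begin{proof}[Proof of the sufficient condition]
By Lemma~\ref{lem:spectral}, $L^{(\alpha)}_w=S^{(\alpha)}_w$. For $u\in\Ci$, the operator $R_uv:=u\circ v$ is positive definite and depends linearly on $u$, and $F(u)=F(R_u)\one$. Hence $u\mapsto F(u)$ is real-analytic whenever $F$ is real-analytic on $(0,\infty)$. So \eqref{eq:spectral} is real-analytic for every $\alpha$.
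\end{proof}

\begin{proof}[Proof of the necessary condition]
Let $L^{(\alpha)}_w$ be real-analytic. By Theorem~\ref{th:rigid}, $C$ is symmetric. Suppose that $C$ is not simplicial and $\alpha\notin[-1,2]$. By \eqref{eq:duality}, we may assume that $\alpha<-1$.

Lemma~\ref{lem:near} and analytic continuation show that the spectral representation is optimal for $(\alpha,w)$ at every pair in $M$, and hence at every pair in $\Ci$. Let $a,u\in\Ci$, and apply $U_a^{-1}$ to the representations of $(U_au,a^2)$. We see that the spectral representation of $(u,\one)$ is optimal for the weight $w(U_a\,\cdot)$.

Every dominating weight has this form. Indeed, write $w=\langle b,\cdot\rangle$ with $b\in\Ci$, and let $b'\in\Ci$. By (J2), the element $a:=U_{b^{-1/2}}(U_{b^{1/2}}b')^{1/2}$ satisfies $U_ab=b'$.

Thus, for every dominating weight $w'$, the minimum of \eqref{eq:power} over representations of $(u,\one)$ is $w'(u^\alpha)$. For $c\in C$, appending the term $(1,0,c)$ gives a representation of $(u+c,\one)$ and leaves \eqref{eq:power} unchanged. Hence $(u+c)^\alpha\le u^\alpha$. After inversion, the map $u\mapsto u^\beta$ with $\beta:=-\alpha>1$ preserves order on $\Ci$, and by continuity on $C$.

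By (J3), it then preserves order on real positive semidefinite $2\times2$ matrices. This is false. Take a unit vector $\xi$ and a positive definite matrix $B$ such that $\xi^{\mathsf T}B^{-1}\xi=1$ and $\xi$ is not an eigenvector of $B$. Then $\xi\xi^{\mathsf T}\le B$. Jensen's inequality gives $\xi^{\mathsf T}B^{-\beta}\xi>1$, so $(\xi\xi^{\mathsf T})^\beta=\xi\xi^{\mathsf T}\not\le B^\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:common}}\label{sub:common}

We use the following theorem of Walsh~\cite{walsh}. A finite-dimensional closed pointed cone $C$ with nonempty interior is symmetric if there is a bijection $\iota:\Ci\to\Ci$ such that
\begin{align}\label{eq:walsh}
y\le tz\iff\iota(z)\le t\,\iota(y)\qquad(y,z\in\Ci,\ t>0).
\end{align}

\begin{proof}[Proof of the equivalence]
Lemma~\ref{lem:spectral} gives (c) $\Rightarrow$ (b), and (b) $\Rightarrow$ (a)  is clear. Assume (a). By the scaling remark after \eqref{eq:power}, it holds for all $x,y\in\Ci$.

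Fix $x\in\Ci$. For $y\in\Ci$, take a representation $(p_j,q_j,c_j)$ as in (a), and discard terms with $c_j=0$ or $p_j=q_j=0$. Both optimal costs are finite for a dominating weight, so all $p_j,q_j>0$. Put
\[
\iota(y):=\sum_j\frac{p_j^2}{q_j}\,c_j\in\Ci .
\]
For every weight $w$, the number $w(\iota(y))$ is the minimum of \eqref{eq:power} for $\alpha=2$. So $\iota(y)$ does not depend on the chosen representation, and $\iota(ty)=t^{-1}\iota(y)$. Appending a term $(0,1,c)$ shows that $\iota(y+c)\le\iota(y)$ for $c\in C$.

It remains to show that $\iota(\iota(y))=y$. The infimum of the costs is positively homogeneous and subadditive in the pair $(x,y)$. As in Step 1 above, an optimal representation therefore stays optimal when each $c_j$ is multiplied by its own positive number. In particular, $(p_j,q_j,(p_j/q_j)c_j)$ is a representation of $(\iota(y),x)$ that is optimal for $\alpha=-1$ and all weights. Its value in \eqref{eq:power} is
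\[
\sum_j\frac{q_j^2}{p_j}\cdot\frac{p_j}{q_j}\,w(c_j)=w(y).
\]
Exchanging the two arguments turns $\alpha=-1$ into $\alpha=2$. Hence $w(\iota(\iota(y)))=w(y)$ for every weight, and $\iota$ is an involution. Thus \eqref{eq:walsh} holds, and $C$ is symmetric.
\end{proof}

\begin{proof}[Proof of the statement on two terms]
If the rank is at most $2$, the spectral representation has at most two terms. Conversely, suppose that a representation with at most two terms always has the property in (b). By scaling, $(u,\one)$ has such a representation, optimal for $\alpha=2$ and all weights, for every $u\in\Ci$. Normalize it so that $q_1=q_2=1$. Comparison with the spectral representation gives
\[
c_1+c_2=\one,\qquad p_1c_1+p_2c_2=u,\qquad p_1^2c_1+p_2^2c_2=u^2 .
\]
Hence $u^2-(p_1+p_2)u+p_1p_2\one=0$. Every $u\in\Ci$ thus has at most two distinct eigenvalues, and the rank is at most $2$.
\end{proof}

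\section{Conclusion}\label{sec:conclusion}
For finitely many bounded moment functions, the tight lower bound for an $\alpha$-divergence has a second-order expansion at every point of the diagonal only when the moment cone is symmetric. It is real-analytic exactly for simplicial cones, and for symmetric cones with $\alpha\in[-1,2]$. The binary formula for means and variances and the matrix formula of quantum information belong to this one family, the former after introducing a dominating weight. Among all pointed moment cones, the same family is singled out by the existence of minimizers common to all weights and all $\alpha\in[-1,2]$.

We have not classified the unbounded moment functions for which the unweighted bound alone is smooth. By Remark~\ref{rem:weights}, such a classification must allow for constraints that can be met at no cost by sending mass to infinity.

\appendices

\section{Proof of Lemma~\ref{lem:rep}}\label{ap:rep}
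Richter's theorem~\cite{richter} states that the integrals of finitely many integrable functions can be reproduced by a finitely supported positive measure.

\begin{proof}[Proof of Item (a)]
Let $(P,Q)$ be a feasible pair with finite divergence. Richter's theorem, applied to $p\varphi$, $q\varphi$ and $f_\alpha(p,q)w(\varphi)$, gives a representation whose cost is $D^{(\alpha)}_w(P\|Q)$.

Call a representation \emph{strict} if all $p_j,q_j>0$ and all $c_j\in\Ci$. In that case $c_j=\int\varphi\,\dif\nu_j$ for finitely supported positive measures $\nu_j$. The measures $P=\sum_jp_j\nu_j$ and $Q=\sum_jq_j\nu_j$ are feasible. By subadditivity of $f_\alpha$, their divergence is at most the cost. It therefore suffices to replace any representation of finite cost $\gamma$ by a strict one of almost the same or smaller cost.

Fix $\delta\in(0,1)$ with $x-\delta y\in\Ci$ and $y-\delta x\in\Ci$. Every pair $(a,b)$ near $(x,y)$ has the strict representation
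\[
\Bigl(1,\delta,\frac{a-\delta b}{1-\delta^2}\Bigr),\qquad\Bigl(\delta,1,\frac{b-\delta a}{1-\delta^2}\Bigr),
\]
whose cost is at most a constant $R$.

Let $0<\varepsilon<1$. In the given representation, replace $(p_j,q_j)$ by $(p_j+\eta,q_j+\eta)$. This does not increase the cost, since $f_\alpha(\eta,\eta)=0$. Then replace $c_j$ by $c_j+\eta'y$. Choosing $\eta$ and then $\eta'$ small, we obtain a strict representation of cost at most $\gamma+\varepsilon$ for a pair $(x',y')$ as close to $(x,y)$ as we wish. Thus
\[
(x,y)=(1-\varepsilon)(x',y')+\varepsilon(a,b)
\]
with $(a,b)$ near $(x,y)$. Joining the two scaled representations gives a strict representation of $(x,y)$ with cost at most $\gamma+\varepsilon+\varepsilon R$.
\end{proof}

\begin{proof}[Proof of Item (b)]
The set $K:=\{c\in C:w(c)=1\}$ is compact, and so is the convex hull of $\{(c,\ell(c)^2):c\in K\}$. Hence the maximum in \eqref{eq:hmax} exists. By Richter's theorem, it is at least the supremum in \eqref{eq:h}.

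Conversely, replace a decomposition $(c_j)_{j=1}^N$ by $((1-\varepsilon)c_j+\varepsilon y/N)_j$. Its terms lie in $\Ci$, so each can be split into positive multiples of values of $\varphi$. By the Cauchy--Schwarz inequality, splitting does not decrease the sum in \eqref{eq:hmax}. Letting $\varepsilon\downarrow0$ proves the reverse inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{ap:local}
\begin{proof}
For small $\delta>0$, the terms $(y\pm\delta v)/2$ with coefficients $\pm1/\delta$ show that $I_y(v)$ is finite. Joining scaled decompositions shows that $I_y$ is convex. Since
\[
\sup_{\lambda\in\Reals}\{2\lambda\ell(c)-\lambda^2w(c)\}=\ell(c)^2/w(c),
\]
we have $h(y,\ell)=\sup_v\{2\ell(v)-I_y(v)\}$. Convex duality then gives
\begin{align}\label{eq:biconjugate}
I_y(v)=\sup_\ell\{2\ell(v)-h(y,\ell)\}.
\end{align}

If $y=\sum_jc_j$ and $v=\sum_j\lambda_jc_j$, then $(1+\varepsilon\lambda_j,1,c_j)$ represents $(y+\varepsilon v,y)$ for small $\varepsilon$. Its cost is $\frac12\varepsilon^2\sum_j\lambda_j^2w(c_j)+o(\varepsilon^2)$. This proves the upper bound in \eqref{eq:local}.

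For the lower bound, convexity of $F_\alpha$ and its expansion at $1$ give
\[
\sup_{t\ge0}\{s(t-1)-F_\alpha(t)\}=\tfrac12s^2+o(s^2)\qquad(s\to0).
\]
Hence, for each $\eta>0$ and all sufficiently small $|s|$,
\[
f_\alpha(p,q)\ge s(p-q)-\tfrac12(1+\eta)s^2q\qquad(p,q\ge0).
\]
Fix $\ell\in V^*$. Since $w$ is dominating, $\ell/w$ is bounded on $C\setminus\{0\}$. For small $\varepsilon$ we may therefore use $s=\varepsilon\ell(c_j)/w(c_j)$ in each nonzero term of any representation of $(y+\varepsilon v,y)$. Summing with the factors $w(c_j)$ gives
\[
L^{(\alpha)}_w(y+\varepsilon v,y)\ge\varepsilon^2\bigl(\ell(v)-\tfrac12(1+\eta)h(y,\ell)\bigr).
\]
Let $\varepsilon\to0$ and $\eta\to0$, and apply \eqref{eq:biconjugate}.
\end{proof}

\section{Proof of Lemma~\ref{lem:spectral}}\label{ap:spectral}
For matrices this lemma is essentially due to Matsumoto~\cite{matsumoto}. The proof below integrates an HCR bound along the segment of mixtures, an idea from~\cite{nishiyamasason,nishiyama}.

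\begin{proof}
For a simplicial cone, apply subadditivity of $f_\alpha$ in each coordinate. Now let $C$ be symmetric and $\alpha\in[-1,2]$.

Let $\rho_\alpha$ be the beta distribution with parameters $(1+\alpha,2-\alpha)$. For $\alpha=-1$ and $\alpha=2$, it is understood as the point mass at $0$ and at $1$, respectively. For $p,q>0$,
\begin{align}\label{eq:beta}
f_\alpha(p,q)=\frac12\int_{[0,1]}\frac{(p-q)^2}{(1-t)p+tq}\,\rho_\alpha(\dif t).
\end{align}
Indeed, $\int(1-t)^k\rho_\alpha(\dif t)=2(2-\alpha)_k/(k+2)!$, where $(a)_k$ is the rising factorial. So for $q=1$ and $p=1+s$ with $|s|<1$, both sides equal $\sum_{k\ge0}(-1)^k(2-\alpha)_ks^{k+2}/(k+2)!$. Analytic continuation and homogeneity give \eqref{eq:beta}.

Next, let $c_j'\in C$ have sum $\one$, and put $v=\sum_j\lambda_jc_j'$. Since $U_{\lambda\one-v}c=\lambda^2c-2\lambda\,v\circ c+U_vc$, we obtain the following form of Kadison's inequality~\cite{kadison}:
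\begin{align}\label{eq:kadison}
\sum_j\lambda_j^2c_j'-v^2=\sum_jU_{\lambda_j\one-v}\,c_j'\in C .
\end{align}

By Lemma~\ref{lem:rep}, it suffices to compare the spectral representation with a representation in which all $p_j,q_j>0$. Use the notation of Definition~\ref{def:spectral}. For $t\in[0,1]$, put
\[
r_j:=(1-t)p_j+tq_j,\qquad z_k:=(1-t)\mu_k+t,\qquad a:=\sum_k\sqrt{z_k}\,b_k .
\]
The automorphism $A:=U_{y^{1/2}}U_a$ of $C$ satisfies $Ab_k=z_kd_k$ and $A\one=(1-t)x+ty$. Apply \eqref{eq:kadison} with
\[
c_j'=r_jA^{-1}c_j,\qquad\lambda_j=\frac{p_j-q_j}{r_j},\qquad v=A^{-1}(x-y)=\sum_k\frac{\mu_k-1}{z_k}\,b_k .
\]
After applying $A$, we obtain
\[
\sum_j\frac{(p_j-q_j)^2}{r_j}\,c_j\ \ge\ \sum_k\frac{(\mu_k-1)^2}{z_k}\,d_k .
\]
Apply $w$ and integrate with respect to $\rho_\alpha$. By \eqref{eq:beta}, the spectral representation has the least cost.
\end{proof}

\section{Proof of Lemma~\ref{lem:near}}\label{ap:near}
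The proof uses second divided differences, as in Kraus's study of matrix convexity~\cite{kraus}.

\begin{proof}
Applying $U_{y^{-1/2}}$ and changing the dominating weight accordingly, we may assume that $y=\one$. Write $x=\sum_k\mu_kb_k$ and $F=F_\alpha$. By Lemma~\ref{lem:rep}, it suffices to consider representations $(t_j,1,c_j)$ with $t_j>0$.

For $t>0$, let $K(t)$ be the linear map that multiplies $V_{kl}$ by the divided difference $F[t,\mu_k,\mu_l]$. By (J3), the map $K(t)U_{t\one-x}$ multiplies $V_{kl}$ by
\[
F[t,\mu_k,\mu_l](t-\mu_k)(t-\mu_l)=F(t)-A_{kl}(t).
\]
Here $A_{kl}$ is the affine interpolant of $F$ at $\mu_k$ and $\mu_l$, or the tangent if they coincide. Since $\sum_jc_j=\one$ and $\sum_jt_jc_j=x$, the $V_{kl}$-component of $\sum_jA_{kl}(t_j)c_j$ is zero for $k<l$, and is $F(\mu_k)b_k$ for $k=l$. Therefore
\begin{align}\label{eq:defect}
\sum_jF(t_j)c_j-F(x)=\sum_jK(t_j)\,U_{t_j\one-x}\,c_j .
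\end{align}

The Hermite--Genocchi formula expresses $F[t,a,b]$ as the integral of $(s_0t+s_1a+s_2b)^{\alpha-2}$ over the simplex $s_i\ge0$, $s_0+s_1+s_2=1$. Consequently $F[t,a,b]/F[t,1,1]\to1$ as $a,b\to1$, uniformly in $t>0$. So $K(t)/F[t,1,1]$ tends to the identity uniformly in $t$ as $x\to\one$.

Since $w$ is dominating, it follows that $w(K(t)c)\ge0$ for all $c\in C$ and all $t>0$, once $x$ is close enough to $\one$. Applying $w$ to \eqref{eq:defect} and using (J2), we obtain $\sum_jF(t_j)w(c_j)\ge w(F(x))$.
\end{proof}

\end{document}
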